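# A Short Proof of the Two Quadratic Bounds of Adler and Megiddo on the Average Number of Simplex Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Megiddo determined the order of the average number of steps of the self-dual simplex method started at $(1,\epsilon,\epsilon^2,\ldots)^T$, with $\epsilon$ sufficiently small. Here their upper and lower bounds are both derived from one count of points on a line. Consider almost surely nondegenerate linear programs of order $m\times n$, and let $d=\min(m,n)$. If the distribution is invariant under sign changes of rows and columns, the expected number of simplex pivots is at most $d(d+2)/2$. If the rows are also exchangeable, it is at least $d(d+11)/64$. These hypotheses are implied by the original ones, and the bounds are slightly sharper. An example shows that sign invariance alone does not give a quadratic lower bound.

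**Key Words and Phrases:** Lexicographic pivoting, linear programming, probabilistic analysis, self-dual method

## 1. *Introduction*

Simplex algorithms can take exponentially many steps [7], yet they rarely do. Borgwardt [4] and Smale [10] opened the way to explaining this by averaging over random inputs. Adler [1] and Haimovich [6] then showed that a parametric path is short on the average when the directions of the inequalities are random. Their argument rests on the fact that a line meets few orthants. It does not by itself bound a complete algorithm, whose starting vector stays fixed when the signs change.

Three papers overcame this obstacle for the problem

$$\text{maximize } c^Tx\quad\text{subject to } Ax\le b,\ x\ge0,\qquad A\in R^{m\times n}.$$

Write $d=\min(m,n)$. Under sign invariance and nondegeneracy, Todd [11] and Adler and Megiddo [3] proved an $O(d^2)$ bound for the lexicographic self-dual method. Adler, Karp, and Shamir [2] obtained the bound $2(d+1)^2$ for a method that introduces the constraints one at a time, which Megiddo [9] showed to be a form of the same algorithm. Adler and Megiddo also proved a matching lower bound for independent, identically distributed, symmetric entries. We know of no other proof of that bound.

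The proof in [3] treats four types of artificial bases and estimates limiting probabilities of cones for each. Its lower bound then requires an identity among six determinants and a correlation inequality for their signs. The papers [2] and [11] give other routes to the upper bound.

We prove both halves together. Let $\rho(m,n)$ be the expected number of simplex pivots. We show that

$$\frac{d(d+11)}{64}\ \le\ \rho(m,n)\ \le\ \frac{d(d+2)}{2}.$$

The upper bound assumes sign invariance and nondegeneracy. The lower bound assumes, in addition, exchangeable rows.

The idea is to attach to each ordinary basis a line with some marked points, and to let $N$ be the number of pieces into which they cut a certain segment. Exactly $N$ choices of signs make the basis occur in the first phase of the algorithm. The upper bound holds because $N$ is less than the number of marked points. The lower bound holds because the typical rank of an exchangeable point is proportional to the number of such points. No artificial bases, cone probabilities, or determinant identities are needed.

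Several ingredients come from the earlier work. Counting orthants along a line is due to [1, 6], and it also underlies [2], the closest predecessor of our upper bound. Summing over bases according to two critical indices is taken from [3], and the convexity step in our Lemma 6 plays the part of Lemmas 13 and 14 there. What we add is the exact count in Lemma 3 and the derivation of both bounds from it. Apart from the textbook description of the algorithm, the proof is self-contained.

Sections 2 and 3 give the model and the algorithm. Section 4 estimates the probability that a given basis occurs. Sections 5 and 6 sum the estimates, and Section 7 compares the results with [3].

## 2. *The Probabilistic Model*

To *flip row $i$* is to negate row $i$ of $A$ together with $b_i$. To *flip column $j$* is to negate column $j$ of $A$ together with $c_j$. We assume throughout:

- *Nondegeneracy.* With probability one, all square submatrices of $(A\ \ b)$ and of $(A^T\ \ c)$ are nonsingular.
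- *Sign invariance.* Every flip preserves the distribution of $(A,b,c)$.

These conditions hold in the weaker model of [3]. For the lower bound we add:

- *Row exchangeability.* Every permutation of the rows preserves the distribution of $(A\ \ b)$.

All three hold in the stronger model of [3], where the entries are independent, identically distributed, and symmetric about zero, and nondegeneracy is assumed.

## 3. *The Algorithm*

The self-dual method [5] works with the family of problems

$$P(\lambda):\qquad \text{maximize } (c-\lambda v)^Tx\quad\text{subject to } Ax\le b+\lambda u,\ x\ge0,$$

where $(v,u)$ is the starting vector $(1,\epsilon,\ldots,\epsilon^{m+n-1})$. We number the rows backwards, do the same for the columns, put $L=1/\epsilon$, and rescale $\lambda$. Then

$$u_i=L^i,\qquad v_j=L^{m+j}.$$

For each instance, $L$ is taken so large that the path no longer depends on it. This is the lexicographic rule. The number of steps is bounded for given $m,n$, so its expectation is also the limit of the expectations for fixed $\epsilon$ as $\epsilon\to0$.

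Write $[m]=\{1,\ldots,m\}$. A *basis* is a pair $B=(I,J)$ with $I\subseteq[m]$, $J\subseteq[n]$, and $|I|=|J|$. At $\lambda=0$ its primal and dual basic variables are

$$x_J=A_{IJ}^{-1}b_I,\qquad s_i=b_i-A_{iJ}x_J\quad(i\notin I),$$

$$y_I^T=c_J^TA_{IJ}^{-1},\qquad r_j=y_I^TA_{Ij}-c_j\quad(j\notin J).$$

In $P(\lambda)$, replace $b$ by $b+\lambda u$ and $c$ by $c-\lambda v$. The basis is *optimal* when all these variables are nonnegative. Each row *owns* one basic variable, $s_i$ or $y_i$, and each column owns one, $x_j$ or $r_j$.

The method starts with the empty basis, which is optimal for large $\lambda$, and decreases $\lambda$. Whenever a basic variable is about to turn negative, one primal or dual simplex pivot restores optimality. The method stops at $\lambda=0$, or earlier if it finds that no smaller $\lambda$ admits an optimal solution.

By nondegeneracy, no basic variable vanishes at $\lambda=0$. For large $L$, no two variables of a basis vanish at the same $\lambda$. Indeed, their slopes are linearly independent forms in $(u,v)$, so a common root would make $L$ a zero of a nonzero polynomial. Hence a basis that is optimal for some $\lambda\ge0$ has all its variables positive at some nearby $\lambda>0$, where it is the only optimal basis. This gives the usual criterion:

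> A basis occurs on the path if and only if all its basic variables are positive for some $\lambda>0$.

No basis occurs twice. Writing $\Pr(B)$ for the probability that $B$ occurs, we have

$$\rho(m,n)=\sum_{B\ \text{nonempty}}\Pr(B).\tag{1}$$

## 4. *Two Ways for a Basis to Occur*

Fix a nonempty basis $B=(I,J)$, and put

$$k=|I|=|J|,\qquad p=\max I,\qquad q=\max J.$$

Consider only the basic variables owned by the first $p$ rows and the first $q$ columns, and define two affine functions of $t$:

- $f(t)\in R^p$ lists the primal ones when $b_p$ is replaced by $b_p+t$.
- $g(t)\in R^q$ lists the dual ones when $c_q$ is replaced by $c_q-t$.

Denote their slopes by $f'$ and $g'$. The coordinate $x_q$ of $f$ and the coordinate $y_p$ of $g$ have opposite slopes:

$$x_q'=(A_{IJ}^{-1})_{qp}=-y_p'.\tag{2}$$

As $t$ varies, the primal basic solution traces the line

$$\ell=\{x:\ x_j=0\ \text{ for } j\notin J,\quad A_ix=b_i\ \text{ for } i\in I\setminus\{p\}\},$$

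where $A_i$ is row $i$ of $A$. Mark the points where $\ell$ meets the following $p+1$ hyperplanes: $x_j=0$ for $j\in J$, and $A_ix=b_i$ for $i\in([p]\setminus I)\cup\{p\}$. The point of row $p$ is $t=0$. The others are the roots of the coordinates of $f$.

**LEMMA 1.** *The coordinates of $f$ are nonconstant, and their roots are distinct and nonzero. The same holds for $g$.*

**PROOF.** Each hyperplane meets $\ell$ in exactly one point, because the square submatrices of $A$ are nonsingular. If two marked points coincided, then for some $h$ a vector supported on $h$ columns would satisfy $h+1$ of the equations $A_ix=b_i$. This would give a singular square submatrix of $(A\ \ b)$. For $g$, argue with $(A^T\ \ c)$. □

**LEMMA 2.** *If $B$ occurs, then one of the following holds:*

(i) *$g'>0$, and $f(t)>0$ for some $t>0$;*

(ii) *$f(0)>0$, and $g(t)>0$ for some $t>0$.*

*Conversely, if* (i) *holds, then $B$ occurs.*

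**PROOF.** The variables in $f$ involve only the first $p$ entries of the right-hand side, and those in $g$ only the first $q$ entries of the objective. In $P(\lambda)$ they therefore equal

$$f(0)+\lambda u_p\bigl(f'+o(1)\bigr)\qquad\text{and}\qquad g(0)+\lambda v_q\bigl(g'+o(1)\bigr),\tag{3}$$

where the terms $o(1)$ do not depend on $\lambda$ and vanish as $L\to\infty$. A root $t$ of a coordinate of $f$ becomes a *primal root* $\lambda=(1+o(1))t/u_p$. A root $t$ of a coordinate of $g$ becomes a *dual root* $\lambda=(1+o(1))t/v_q$.

By Lemma 1, for large $L$ the roots of each kind keep their signs and their order. So for $\lambda>0$ the two vectors in (3) run through the same sign patterns as $f$ and $g$ do for $t>0$. Since $v_q/u_p\to\infty$, every positive dual root is smaller than every positive primal root.

Suppose $B$ occurs, and take $\lambda>0$ at which both vectors are positive. If $\lambda$ exceeds all dual roots, the second vector has the signs of $g'$, and (i) holds. Otherwise $\lambda$ is below all positive primal roots, the first vector has the signs of $f(0)$, and (ii) holds.

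Conversely, given $t$ as in (i), take $\lambda=t/u_p$. Both vectors in (3) are positive for large $L$. Moreover $x_J=O(1)$ and $y_I=O(v_q/u_p)$, so the remaining basic variables are positive too:

$$s_i=tu_i/u_p+O(1)\quad(i>p),\qquad r_j=tv_j/u_p+O(v_q/u_p)\quad(j>q).\qquad\square$$

Let $o$ be the point of $\ell$ where $x_q=0$. Define

$$N=1+\#\{\text{marked points strictly between } o \text{ and the point of row } p\}.$$

Then $1\le N\le p$. Flips do not change $N$: a row flip moves no hyperplane, and a column flip reflects the whole figure.

**LEMMA 3.** *Fix a nondegenerate instance, and consider the $2^{p+q}$ choices of signs for its first $p$ rows and first $q$ columns. Exactly $N$ of them satisfy* (i), *and at most $q$ others satisfy* (ii).

**PROOF.** The formulas for the basic variables show that flipping a row or column negates the coordinate of $(f,g)$ that it owns. There are just two further effects. Flipping row $p$, which owns $y_p$ in $g$, replaces $f(t)$ by $f(-t)$. Flipping column $q$, which owns $x_q$ in $f$, replaces $g(t)$ by $g(-t)$.

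If (i) holds, then $y_p'>0$, so $x_q$ is decreasing by (2). As $x_q$ is positive at some $t>0$, we get $x_q(0)>0$. This condition determines the sign of column $q$. The condition $g'>0$ then determines the signs of the $q$ owners of $g$.

With these signs fixed, $x_q$ is positive precisely for $t<t_0$, where $t_0>0$ corresponds to $o$. Each of the remaining $p-1$ flips negates one of the other coordinates of $f$ and does nothing else. Thus (i) holds for exactly one choice of signs per open orthant met by $f$ on $0<t<t_0$. Since the roots are distinct and each coordinate changes sign only once, there are $N$ such orthants.

In (ii), the condition $f(0)>0$ determines the signs of the $p$ owners of $f$, including column $q$. The remaining $q$ flips preserve $f(0)$ and negate one coordinate of $g$ each. For $t>0$, the ray $g(t)$ meets at most $q+1$ open orthants, and each gives one choice satisfying (ii). The last orthant gives $g'>0$, so that choice also satisfies (i). □

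**COROLLARY 4.** *Under sign invariance and nondegeneracy,*

$$2^{-p-q}\,E[N]\ \le\ \Pr(B)\ \le\ (p+q)\,2^{-p-q}.$$

**PROOF.** Applying uniformly random flips preserves the distribution. Now use Lemmas 2 and 3 and the inequality $N\le p$. □

## 5. *The Quadratic Upper Bound*

Two observations take care of the summation in (1).

First, toss a fair coin repeatedly. If $|J|=k$, then $2^{-\max J}$ is the probability that the first $k$ heads fall exactly at the positions in $J$. Let $h_k$ be the probability of at least $k$ heads in $n$ tosses. The expected time of the $k$th head is $2k$, so

$$\sum_{J\subseteq[n],\,|J|=k}2^{-q}=h_k\le1,\qquad\sum_{J\subseteq[n],\,|J|=k}q\,2^{-q}\le2k.\tag{4}$$

Second, there are $2^{p-1}$ sets $I$ with maximum $p$. Let $E_p$ denote the average over them. Since $k-1$ is the size of a uniformly random subset of $[p-1]$, the variables $k$ and $p+1-k$ have the same distribution. In particular, $E_p[k]=(p+1)/2$.

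**THEOREM 5.** *Under sign invariance and nondegeneracy, $\rho(m,n)\le d(d+2)/2$.*

**PROOF.** By (1), Corollary 4, and (4),

$$\rho(m,n)\le\sum_{(I,J)}(p+q)2^{-p-q}\le\sum_{I\neq\emptyset}(p+2k)2^{-p}=\frac12\sum_{p=1}^m(2p+1)=\frac{m(m+2)}2 .$$

The sum over $(I,J)$ is symmetric in $m$ and $n$, so it is also at most $n(n+2)/2$. □

## 6. *The Quadratic Lower Bound*

**LEMMA 6.** *If the rows are also exchangeable, then $E[N]\ge(p-k+3)/4$.*

**PROOF.** Consider the $R=p-k+1$ rows in $([p]\setminus I)\cup\{p\}$. Give each a rank by counting their marked points outward from $o$, separately on the two sides of $o$. Then $N$ is at least the rank of row $p$. If the two sides contain $a$ and $R-a$ of these points, the ranks add up to

$$\frac{a^2+(R-a)^2+R}{2}\ \ge\ \frac{R(R+2)}4 .$$

Permuting the $R$ rows leaves $\ell$ and $o$ in place and permutes the ranks. Hence all of them have the same expected rank, which is at least $(R+2)/4$. □

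**THEOREM 7.** *Under sign invariance, nondegeneracy, and row exchangeability, $\rho(m,n)\ge d(d+11)/64$.*

**PROOF.** Keep only the bases with $p\le d$. By (1), Corollary 4, Lemma 6, and (4),

$$\rho(m,n)\ \ge\ \frac12\sum_{p=1}^dE_p\!\left[\frac{p-k+3}{4}\cdot h_k\right].$$

Both factors are nonincreasing in $k$. By Chebyshev's sum inequality, the average of their product is at least the product of their averages.

The first factor has average $(p+5)/8$. For the second, note that any $p$ tosses contain at least $k$ heads or at least $p+1-k$ tails. As $p\le n$, this gives $h_k+h_{p+1-k}\ge1$, and hence $E_p[h_k]\ge\frac12$. Therefore

$$\rho(m,n)\ \ge\ \sum_{p=1}^d\frac{p+5}{32}=\frac{d(d+11)}{64}.\qquad\square$$

## 7. *Conclusion*

Theorems 5 and 7 hold for all $m$ and $n$. They imply the explicit bounds of [3, Section 8]: the upper bound $d^2+1.5d+0.5$ in the weaker model, and the bounds $0.5d^2+1.5d+0.5$ and $\frac1{64}d^2+\frac1{32}d-\frac18$ in the stronger one.

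Most of [3] counts artificial bases, that is, steps of Lemke's form of the method [8]. Each occurring basis contributes one for each positive finite endpoint of its interval of optimality. A run with $T$ simplex pivots thus has $2T$ or $2T+1$ such steps. Under the respective hypotheses, their expected number is at most $(d+1)^2$ and at least $d(d+11)/32$.

We end with three complements, none of which is needed above.

*Other assignments of the powers.* Distribute the powers of $L$ among the rows and columns in any fixed way, and number the rows and columns so that $u$ and $v$ are increasing. For a basis with $v_q>u_p$, Section 4 applies unchanged. For the other bases, apply it to the dual instance $(-A^T,-c,-b)$. The upper estimate in Corollary 4 is symmetric in $p$ and $q$, so Theorem 5 holds for every assignment.

If the rows of $(A\ \ b)$ and those of $(A^T\ \ c)$ are each exchangeable, as in the stronger model of [3], we also get

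$$\Pr(B)\ge\tfrac14\bigl(\min(p,q)-k+3\bigr)2^{-p-q}.$$

The probability that the $k$th head falls in $[3k/2,\,3k]$ is positive for every $k$ and tends to one. So for each $k\le d/3$, the bases of size $k$ with $p$ and $q$ in this interval contribute $\Omega(k)$. The basis $(\{1\},\{1\})$ covers $d\le2$. Hence $\rho(m,n)=\Theta(d^2)$ for every assignment.

*One dimension tending to infinity.* Return to the assignment of Section 3. If $B$ occurs and (i) fails, the $\lambda$ in the proof of Lemma 2 is $O(1/v_q)$, so $\lambda u\to0$. The slacks $s_i$ with $i>p$ must then be positive at $\lambda=0$. Flipping these rows as well shows that this event has probability at most $q\,2^{-m-q}$. By (4),

$$\rho(m,n)\ \le\ \sum_{(I,J)}2^{-p-q}E[N]+2^{-m}\sum_{k=1}^d2k\binom mk.\tag{5}$$

Using $N\le p$ and summing over $I$ first, the first term is at most $\sum_J2|J|2^{-q}=n(n+3)/4$. The second tends to zero as $m\to\infty$ with $n$ fixed. Here the smaller exponents of $\epsilon$ belong to the smaller dimension, so this recovers the limiting bounds $d^2+d$ and $0.5d^2+0.5d$ of [3].

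*Sign invariance alone does not give the lower bound.* Take the Hilbert matrix with $m+1$ rows and $n+1$ columns, all of whose minors are positive. Let $(b\ \ A)$ be its first $m$ rows, and let $c^T$ be the last $n$ entries of its last row. By Cramer's rule, in the basic solution of $(I,J)$ the signs of $x_j$ and $s_i$ are

$$(-1)^{|\{j'\in J:\ j'<j\}|}\qquad\text{and}\qquad(-1)^{|\{i'\in I:\ i'<i\}|}.$$

For $j<q$ and $i<p$, these signs are the same for $(I,J)$ and for $(I\setminus\{p\},J\setminus\{q\})$. The basic solutions of these two bases are the ends of the segment defining $N$, so $N=1$ for every basis. Uniformly random flips of this instance give a nondegenerate, sign-invariant distribution for which (4) and (5) yield $\rho(m,n)\le3d$. Thus exchangeability cannot simply be dropped from Theorem 7.
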